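# Inference Metaprogramming with Small Subproblems: Tight Lower Bounds on Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference metaprogram repeatedly selects part of the trace of a probabilistic program, possibly as a function of the trace itself, and runs an MCMC algorithm on that part. Handa, Mansinghka, and Rinard studied the asymptotic convergence of metaprograms built from random choice, nesting, and reversible selection strategies. We bound how fast any metaprogram in their language can converge.

Suppose that a trace has at least $n$ stochastic choices, that each call to a base algorithm receives at most $k$ of them, and that two independent posterior samples agree on $\kappa$ choices on average. Then mixing in total variation takes at least $\frac nk\left(\log\frac{n}{k+\kappa}-4\right)$ calls, for all posterior-preserving base algorithms. For $\kappa\le k$ this is the coupon collector time, which block Gibbs sampling attains on independent choices up to $O(n/k)$. The dependence on $\kappa$ is real. For $n$ independent uniform $q$-valued choices, updated one at a time together with an auxiliary choice, the best possible mixing time is $\Theta(n\log\min(q,n))$.

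The lower bound also applies to chains in detailed balance on countable spaces. In particular, random transpositions is asymptotically the fastest symmetric shuffle that swaps two cards per step, even if the swap may depend on the deck.

**Keywords:** Probabilistic Programming, Metaprogramming, Mixing Times, Lower Bounds

## 1 Introduction

Systems such as Venture [19] let a programmer divide an inference problem into subproblems and assign an algorithm to each. The subproblem may be computed from the current trace. This freedom is useful because the stochastic choices that a program makes can vary between executions.

Handa, Mansinghka, and Rinard [13] formalize a language for such inference metaprograms. A metaprogram picks a statement at random, extracts the subproblem that the statement selects, and runs either a base algorithm or another metaprogram on it. Their convergence theorem requires each selection strategy to be *reversible*, so that it divides the traces into equivalence classes. The theorem gives no rate. We ask what rates the language can achieve.

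### 1.1 Subproblem Selection and Convergence Time

Consider a posterior with $n$ stochastic choices, each with many possible values, and subproblems containing one choice. A systematic scan reaches every choice in $n$ steps. Uniformly random selection needs about $n\log n$ steps, as in the coupon collector problem, and the chain has not mixed while many choices retain their initial values.

The language of [13] has no sequencing construct, but it seems to offer a substitute. The program can store a cursor or a work list in the trace, and the strategies can consult it. The base algorithms need not satisfy detailed balance, so they can push a cursor steadily in one direction. One might expect some such design to remove the factor $\log n$.

The usual lower bound argument does not rule this out, because it needs the selections to be independent of the state. A bound on the expected number of untouched choices is also insufficient, since that expectation could come from rare runs.

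### 1.2 Our Result

We show that no such design exists. Fix a program with a countable trace space, and let $\kappa$ be the expected number of choices on which two independent posterior samples agree. Suppose that a posterior trace has at least $n$ choices with probability at least $3/4$. If the base algorithms receive at most $k$ choices per call, then every metaprogram satisfies

$$t_{\rm mix}\ \ge\ \frac nk\Big(\log\frac{n}{k+\kappa}-4\Big).$$

The choices may be arbitrarily dependent, and the number of choices may be unbounded. The proof has two parts.

- **Partial Balance:** A metaprogram preserves the posterior separately for each set of choices that it holds fixed. A stationary run and its time reversal therefore select subproblems by the same rule.

- **Forward and Backward Inequalities:** We assign each choice an *exposure*, the accumulated rate at which it could have been selected. An inequality in forward time shows that selecting nearly all the initial choices requires some exposures to be large. An inequality in backward time shows that large exposures require a long run. Together they show that order $ne^{-kt/n}$ choices are still untouched after $t$ steps, except with probability exponentially small in $ne^{-kt/n}/k$.

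Three further results show how much room the bound leaves.

- **Large Alphabets:** On independent uniform choices with $\kappa\le k$, where $k$ divides $n$, Gibbs sampling with fixed blocks matches the bound up to an additive $O(n/k)$ (Theorem 3).

- **Small Alphabets:** For $n$ independent uniform $q$-valued choices, updated one at a time, the optimal mixing time is $\Theta(n\log\min(q,n))$ if auxiliary choices are allowed (Theorem 4). In particular, a metaprogram can mix $n$ bits in $O(n)$ calls, although a constant fraction of the bits are then still untouched. The construction uses one large auxiliary choice and base algorithms that violate detailed balance.

- **Sequencing:** There is a program on which every metaprogram that updates at most one of $n$ designated choices per call needs $n\log n-O(n)$ calls. Either one sequencing operator or one irreversible strategy reduces this to $O(n)$ (Theorem 5).

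## 2 Language and Execution Model

We use the semantics of [13, Section 5] in the following abstract form. Logarithms are natural, and $[q]=\{1,\dots,q\}$.

**Traces:** Let $T$ be the countable set of traces with positive posterior probability, and let $\pi$ be the posterior. We designate some or all of the stochastic choices as *monitored*. An *entry* of a trace is a pair consisting of the address of a monitored choice (its position in the trace) and the value of that choice. We write $\Phi(x)$ for the finite set of entries of $x$. The proofs allow $\Phi$ to be any map from $T$ to finite sets. The *overlap* of the posterior is

$$\kappa=\sum_{x,y\in T}\pi(x)\pi(y)\,|\Phi(x)\cap\Phi(y)|.$$

For $n$ monitored choices that are each uniform on $[q]$, we have $\kappa=n/q$.

**Subproblems:** A reversible strategy partitions the traces into classes. The traces in a class agree on all choices outside the selected subproblem. Extraction identifies a class $C$ with the trace space of a subprogram whose posterior is $\pi(\cdot\mid C)$.

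**Metaprograms:** A metaprogram running on a set $D\subseteq T$ has one of two forms.

1. It is a *base algorithm*, that is, a Markov kernel on $D$ that preserves $\pi(\cdot\mid D)$.
2. It is a finite mixture $\{p_1\,\mathsf{infer}(SS_1,ip_1),\dots,p_j\,\mathsf{infer}(SS_j,ip_j)\}$. It picks $i$ with probability $p_i$, finds the class of the current trace under the reversible strategy $SS_i$ on $D$, and runs $ip_i$ on that class.

Each path $\ell$ from the root of the metaprogram to a base algorithm has a probability $p_\ell$ that does not depend on the trace. The strategies on the path successively refine $T$ into a partition, whose class containing $x$ we denote by $C_\ell(x)$. The base algorithm gives a kernel $K_\ell$ that stays within each class and preserves $\pi$ on it. One step of the metaprogram is

$$K=\sum_\ell p_\ell K_\ell. \tag{1}$$

A step thus makes one call to a base algorithm. That call may sample its subproblem exactly or perform any amount of internal work. Our lower bounds do not need the irreducibility, aperiodicity, or connectivity assumptions of [13]. Our constructions use irreducible, aperiodic base algorithms.

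**Width and Load:** A metaprogram has *width* $k\ge1$ if each subproblem passed to a base algorithm contains at most $k$ monitored choices. It has *load* $\rho>0$ if, from every trace, the expected number of monitored choices passed is at most $\rho$. One can always take $\rho=k$.

**Mixing Time:** With $\|\cdot\|$ denoting total variation distance, define

$$\bar d(t)=\sum_x\pi(x)\,\|K^t(x,\cdot)-\pi\|,\qquad t_{\rm mix}=\inf\Big\{t\in\mathbb N:\sup_x\|K^t(x,\cdot)-\pi\|\le\tfrac14\Big\}.$$

We prove our lower bounds for the average distance $\bar d$, so they do not rely on an unlikely initial trace.

## 3 Partially Balanced Subproblem Inference

We record with each step the entries that it holds fixed.

**Definition 1 (Marked Kernel).** A marked kernel consists of numbers $K(x;H,y)\ge0$, for $x,y\in T$ and $H\subseteq\Phi(x)\cap\Phi(y)$, with $\sum_{H,y}K(x;H,y)=1$ for each $x$. A step with mark $H$ *holds* the entries in $H$ and *releases* those in $\Phi(x)\setminus H$. The *selection rule* is $h(x,H)=\sum_yK(x;H,y)$.

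The kernel has width $k$ if $|\Phi(x)\setminus H|\le k$ whenever $h(x,H)>0$. It has load $\rho$ if $\sum_Hh(x,H)\,|\Phi(x)\setminus H|\le\rho$ for all $x$.

Summing over $H$ gives an ordinary Markov kernel, which we also call $K$.

**Definition 2 (Partial Balance).** A marked kernel is partially balanced if, for all $y$ and $H$,

$$\sum_x\pi(x)K(x;H,y)=\pi(y)\,h(y,H). \tag{2}$$

Summing (2) over $H$ shows that $\pi$ is stationary.

**Example 1 (Gibbs).** The random-scan Gibbs sampler on $n$ variables picks one entry uniformly and holds the other $n-1$. It is partially balanced, with width and load $1$.

**Lemma 1.** *A metaprogram of width $k$ and load $\rho$ can be marked so that it is a partially balanced kernel of width $k$ and load $\rho$.*

**Lemma 2.** *Suppose that $\pi(x)K(x,y)=\pi(y)K(y,x)$ for all $x,y$, and that $|\Phi(x)\setminus\Phi(y)|\le k$ whenever $K(x,y)>0$. Then $K$ can be marked so that it is partially balanced, with width and load $k$.*

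Lemma 2 covers irreversible selection strategies whose bias is removed by a Metropolis–Hastings correction.

**Lemma 3.** *If $K$ is partially balanced, then $K^*(y;H,x)=\pi(x)K(x;H,y)/\pi(y)$ is a marked kernel with the same selection rule as $K$. A stationary run of $K$, read backward together with its marks, is a stationary run of $K^*$.*

Appendix A.1 proves these three lemmas.

## 4 Convergence Time of Partially Balanced Kernels

Throughout this section, $K$ is partially balanced with width $k$ and load $\rho$.

### 4.1 Preliminaries

We first run the chain in continuous time, taking steps at the arrivals of an independent Poisson process of rate $1$. Let $X(s)$ be the trace at time $s$, with $X(0)\sim\pi$. At trace $x$, an entry $\alpha\in\Phi(x)$ is released at rate

$$r_\alpha(x)=\sum_{H\not\ni\alpha}h(x,H),\qquad\text{and}\qquad\sum_{\alpha\in\Phi(x)}r_\alpha(x)\le\rho. \tag{3}$$

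**Definition 3 (Exposure).** For $\alpha\in\Phi(X(0))$, let $\tau_\alpha$ be the time of the first step that releases $\alpha$. The exposure of $\alpha$ and the set of *surviving* entries at time $s$ are

$$F_\alpha(s)=\int_0^{\min(s,\tau_\alpha)}r_\alpha(X(u))\,du,\qquad W(s)=\{\alpha\in\Phi(X(0)):\tau_\alpha>s\}.$$

**Example 2 (Gibbs).** For the random scan, $r_\alpha=1/n$. The final exposures $\tau_\alpha/n$ are independent exponential variables of mean $1$, and $\mathbb E|W(t)|=ne^{-t/n}$.

We measure exposures with two functions. For $\lambda\in(0,1)$ and $b\ge0$, define

$$w(b)=\frac{1+\lambda e^{(1+\lambda)b}}{1+\lambda},\qquad v(b)=\int_0^\infty\frac{e^{-u}}{w(b+u)}\,du.$$

**Lemma 4.** *The following hold.*

1. *$w(0)=1$, $w\ge1$, $w'=(1+\lambda)w-1$, and $w(b+u)\le e^{(1+\lambda)u}w(b)$ for $u\ge0$.*
2. *$0<v\le1$, $v'=v-1/w$, and $vw\ge1/3$.*
3. *$v(0)\le\exp\big(-\lambda(\log(1/\lambda)-1)\big)$.*

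### 4.2 Properties of Exposures

Fix a time $t$, and define

$$Z=\prod_{\alpha\in\Phi(X(0))}w(F_\alpha(t))^{1/k}.$$

The first inequality says that $Z$ is unlikely to be small when few entries survive. It does not use partial balance.

**Lemma 5 (Forward Inequality).** $\ \mathbb E\big[\,3^{-|W(t)|/k}\,Z^{-1}\ \big|\ X(0)\big]\le v(0)^{|\Phi(X(0))|/k}.$

The second inequality says that $Z$ is unlikely to be large. Its proof applies Lemma 3 and reads the run backward, so that each exposure becomes the rate accumulated since a counter was last reset.

**Lemma 6 (Backward Inequality).** $\ \mathbb E Z\le e^{\lambda\rho t/k}.$

Appendix A.2 proves Lemmas 4, 5, and 6.

### 4.3 Surviving Entries and Mixing

We return to discrete time. Write $X_0,H_1,X_1,H_2,\dots$ for a run with $X_0\sim\pi$, and put $W_t=\Phi(X_0)\cap H_1\cap\dots\cap H_t$.

**Theorem 1.** *Let $n\ge1$ and $t\ge0$ be integers, and let $\mu=ne^{-\rho t/n}$. Then*

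$$\mathbb P\big(|\Phi(X_0)|\ge n\ \text{ and }\ |W_t|\le\mu/20\big)\le2e^{-\mu/(25k)}.$$

*Proof.* Let $G$ be the event that the initial trace has at least $n$ entries. Choose $\lambda=e^{-\rho t/n-2}$. The Cauchy–Schwarz inequality and Lemmas 4, 5, and 6 give

$$
\begin{aligned}
\mathbb E\big[\mathbf 1_G\,3^{-|W(t)|/(2k)}\big]
&\le\Big(\mathbb E\big[\mathbf 1_G\,3^{-|W(t)|/k}Z^{-1}\big]\cdot\mathbb EZ\Big)^{1/2}\\
&\le\exp\Big(-\frac{n\lambda}{2k}\Big(\log\frac1\lambda-1-\frac{\rho t}{n}\Big)\Big)
=\exp\Big(-\frac{\mu}{2e^2k}\Big).
\end{aligned}
$$

Since $\frac1{2e^2}-\frac{\log3}{40}>\frac1{25}$, Markov's inequality yields

$$\mathbb P\big(G,\ |W(t)|\le\mu/20\big)\le e^{-\mu/(25k)}.$$

Now $W(t)=W_J$, where $J$ is Poisson with mean $t$ and independent of the discrete run. The sets $W_j$ decrease with $j$. A Poisson variable with integer mean $t$ satisfies $\mathbb P(J\ge t)\ge1/2$ [4]. Hence

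$$\tfrac12\,\mathbb P\big(G,\ |W_t|\le\mu/20\big)\le\mathbb P\big(G,\ |W(t)|\le\mu/20\big).\qquad\square$$

**Theorem 2.** *For all integers $n\ge1$ and $t\ge0$,*

$$\bar d(t)\ \ge\ \pi(|\Phi|\ge n)-\frac{20(k+\kappa)}{n}\,e^{\rho t/n}. \tag{4}$$

*In particular, if $\pi(|\Phi|\ge n)\ge3/4$, then*

$$t_{\rm mix}\ \ge\ \frac n\rho\Big(\log\frac n{k+\kappa}-4\Big). \tag{5}$$

*Proof.* The quantity $\bar d(t)$ is the total variation distance between the law of $(X_0,X_t)$ and $\pi\otimes\pi$. Consider the event that the two traces share more than $\mu/20$ entries.

Under $\pi\otimes\pi$, this event has probability at most $20\kappa/\mu$. Since $W_t\subseteq\Phi(X_0)\cap\Phi(X_t)$, Theorem 1 shows that its probability under the chain is at least $\pi(|\Phi|\ge n)-2e^{-\mu/(25k)}$. The inequality $e^{-z}\le1/(ez)$ gives $2e^{-\mu/(25k)}\le20k/\mu$, which proves (4).

If $\pi(|\Phi|\ge n)\ge3/4$ and $\bar d(t)\le1/4$, then (4) gives $e^{\rho t/n}\ge n/(40(k+\kappa))$. As $\log40<4$, this proves (5). $\square$

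Theorem 2 also applies outside probabilistic programming. In the next corollary, the transition probabilities may depend on the entire current state.

**Corollary 1.**

1. *Every symmetric kernel on the permutations of $[n]$ whose steps apply a transposition or the identity has $t_{\rm mix}\ge\frac12n\log n-3n$.*
2. *Every symmetric kernel on the spanning trees of the complete graph $K_m$ whose steps exchange at most one edge has $t_{\rm mix}\ge m\log m-O(m)$.*

*Proof.* Apply Lemma 2 and (5), with $\pi$ uniform. For permutations, take $\Phi(\sigma)=\{(i,\sigma(i)):i\in[n]\}$, so that $k=\rho=2$ and $\kappa=1$. For trees, let $\Phi$ be the edge set, so that $n=m-1$ and $k=\rho=1$. Each edge has probability $2/m$, so $\kappa=\binom m2(2/m)^2<2$. $\square$

Both leading constants are optimal. Random transpositions mix in $\frac12n\log n+O(n)$ steps [9]. The bases-exchange walk on a matroid of rank $r$ with $B$ bases mixes in at most $r(\log\log B+O(1))$ steps [5], which is $(1+o(1))m\log m$ for spanning trees of $K_m$.

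## 5 Inference Metaprograms

### 5.1 The Lower Bound

**Theorem 3.**

1. *Suppose that a posterior trace has at least $n$ entries with probability at least $3/4$. Then every metaprogram of width $k$ and load $\rho$ satisfies (4) and (5).*
2. *Let $k$ divide $n$, let $0<\rho\le k$, and let $q\ge n/k$. For the program with $n$ independent uniform choices in $[q]$, all monitored, the least mixing time among metaprograms of width $k$ and load $\rho$ lies between*

$$\frac n\rho\Big(\log\frac nk-5\Big)\qquad\text{and}\qquad\Big\lceil\frac n\rho\log\frac{4n}k\Big\rceil.$$

*Proof.* Part 1 follows from Lemma 1 and Theorem 2. It gives the lower bound in part 2, because $\kappa=n/q\le k$.

For the upper bound, divide the choices into $n/k$ fixed blocks of size $k$. Resample each block with probability $\rho/n$, as mutually exclusive alternatives, and select the empty subproblem with the remaining probability. Given any sequence of selections that includes every block, the resulting trace has law $\pi$. The probability that some block is missed in $t$ steps is at most $(n/k)e^{-\rho t/n}$. $\square$

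### 5.2 Small Alphabets

When $\kappa$ is proportional to $n$, the bound (5) is at most linear. This is not a weakness of the proof. A metaprogram can conceal the untouched choices by making the touched ones slightly less likely to equal their initial values.

Call a program an *$(n,q)$-program* if it has exactly $n$ monitored choices $z_1,\dots,z_n$, and these are independent and uniform on $[q]$ under the posterior. It may have any number of unmonitored choices.

**Theorem 4.** *Let $n,q\ge2$, and let $m=\min(q,n)$.*

1. *On every $(n,q)$-program, every metaprogram of width $1$ has*
$$t_{\rm mix}\ \ge\ n\max\big(\log m-5,\ \tfrac1{10}\big)\ \ge\ \tfrac1{51}\,n\log m.$$
2. *There is an $(n,q)$-program with at most one unmonitored choice, and a metaprogram of width $1$ for it, with $t_{\rm mix}=O(n\log m)$. The implied constant is absolute.*

*Proof of part 1.* Here $n/(1+\kappa)=(1/n+1/q)^{-1}\ge m/2$, so Theorem 3 gives $t_{\rm mix}\ge n(\log m-5)$.

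After $t\le n/10$ steps, at least $0.9n$ entries are unchanged. Two independent samples share that many entries with probability at most $(n/2)/(0.9n)=5/9$. Hence $\bar d(t)\ge4/9$ and $t_{\rm mix}>n/10$. The last inequality follows by considering $\log m\le5.1$ and $\log m>5.1$ separately. $\square$

For $q\ge n$, part 2 follows from Theorem 3. For $q<n$, we use a random cyclic permutation $\sigma$ of an $N$-element set. The power $\sigma^j$ fixes a given point if $N$ divides $j$, and otherwise sends it to a uniformly random other point. If $j$ is divisible by $N$ with probability exactly $1/N$, the image is exactly uniform. A Poisson variable with a suitable mean $O(\log N)$ has this property.

The auxiliary choice stores one such permutation for each $z_i$. It also stores a clock, which causes the permutations to be discarded when the cancellation is exact. Appendix A.3 gives the construction and its analysis. The auxiliary choice occupies $O(nq\log q)$ bits on average, so the result concerns the number of calls and is not a claim about running time.

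### 5.3 Sequencing and Irreversible Strategies

Let $q\ge n\ge2$. Consider the $(n,q)$-program with one additional independent choice, a uniform cursor $c\in\mathbb Z_n$ that indexes the $z_i$. Define two statements.

- $A$ selects $\{z_c\}$ and resamples it.
- $B$ selects $\{c\}$. It resamples $c$ with probability $1/n$ and otherwise increments $c$.

Both strategies are reversible.

**Theorem 5.** *On this program, every metaprogram of width $1$ has $t_{\rm mix}\ge n(\log n-5)$. The sequential composition $A;B$ preserves $\pi$ and mixes within $6n$ iterations. The same kernel can be written as a single statement that selects $\{c,z_c\}$ by an irreversible strategy and runs a base algorithm preserving the conditional posterior of that subproblem.*

The proof is in Appendix A.4. On this program, the factor $\log n$ comes from requiring reversible strategies while combining statements only by random choice and nesting. Relaxing either requirement removes it.

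## 6 Related Work

**State-Dependent Selection:** Our model of metaprograms comes from Handa, Mansinghka, and Rinard [13]. Venture [19] and involutive MCMC [6] support state-dependent mixtures with an acceptance correction. Maire and Vandekerkhove [18] give targets on which such mixtures improve on a random scan. Lemma 2 applies to these samplers when they satisfy detailed balance and discard few entries per step. He et al. [15] compare random and systematic scans.

**Lower Bounds for Local Dynamics:** The closest earlier result is the $\Omega(n\log n)$ bound of Hayes and Sinclair [14]. It concerns local updates in detailed balance on graphs of bounded degree, with sites drawn from a fixed distribution that gives each site probability $O(1/n)$. Ding and Peres [10] remove the degree restriction for the ferromagnetic Ising model.

These results cover Boolean variables, for which Theorem 2 gives no logarithmic factor when all $n$ bits are monitored. Theorem 2, in turn, allows arbitrary dependence among variables, state-dependent selection, and updates that violate detailed balance. For $\kappa=O(k)$ it has the optimal leading constant. Bottleneck arguments also tolerate state-dependent selection, but they need a target with a bottleneck. We know of no earlier total variation bound of order $n\log n$ for general state-dependent selection on a product distribution.

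**Cover Times:** Aldous [1] proved that a stationary chain in detailed balance needs $\Omega(n\log n)$ expected steps to visit its $n$ states. Feige [12] found the sharp constant for simple graphs, and Dubroff and Kahn [11] showed that covering a simple graph in linear time is exponentially unlikely. In our setting the state space may be arbitrarily larger than $n$, and several entries may be released at once.

Lemma 5 is a variant of a device used in [1, 11], which normalizes a survival indicator by its accumulated hazard to obtain a martingale. Combining forward and backward martingales goes back to Lyons and Zheng [17]. The term partial balance comes from queueing theory [16].

**Fastest Mixing and Lifting:** On symmetric graphs, convexity shows that symmetric edge weights maximize the spectral gap [3]. That argument does not determine the best total variation mixing time, which is the subject of Corollary 1. Auxiliary variables and violations of detailed balance are established ways to accelerate a chain [8], and clocks are a standard tool in such constructions [2]. Hayes and Sinclair [14] recall that flipping bits instead of resampling them gains a factor of two through cancellation. Theorem 4 uses exact cancellation, with each statement required to preserve the posterior on its own.

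## 7 Conclusion

A metaprogram built from reversible strategies selects subproblems by the same rule in both directions of time. As a result, it cannot reach all the choices of a trace substantially faster than a random scan of the same width and load. When the posterior has small overlap, this forces the coupon collector mixing time. For independent uniform $q$-valued choices with auxiliary state and width $1$, the unavoidable overhead is of order $\log\min(q,n)$.

Our linear-time sampler for bits violates detailed balance. We do not know whether a symmetric chain on $\{0,1\}^n$ that flips at most one bit per step can mix in $o(n\log n)$ steps.

## A Appendix

### A.1 Partial Balance

**Proof of Lemma 1.** For each path $\ell$ in (1), let

$$H_\ell(x)=\bigcap_{y\in C_\ell(x)}\Phi(y).$$

This set contains all entries of $x$ outside the subproblem passed to the base algorithm. Define

$$K(x;H,y)=\sum_\ell p_\ell\,\mathbf 1\{H_\ell(x)=H\}\,K_\ell(x,y).$$

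This is a marked kernel of width $k$ and load $\rho$. If $K_\ell(x,y)>0$, then $x$ and $y$ lie in the same class, so $H_\ell(x)=H_\ell(y)$. Since $K_\ell$ preserves $\pi$,

$$\sum_x\pi(x)K(x;H,y)=\sum_\ell p_\ell\,\mathbf 1\{H_\ell(y)=H\}\,\pi(y)=\pi(y)h(y,H).\qquad\square$$

**Proof of Lemma 2.** Mark a step from $x$ to $y$ with $H=\Phi(x)\cap\Phi(y)$. The mark is symmetric in $x$ and $y$, so $\pi(x)K(x;H,y)=\pi(y)K(y;H,x)$. Summing over $x$ gives (2). $\square$

**Proof of Lemma 3.** Equation (2) says that $\sum_xK^*(y;H,x)=h(y,H)$. Thus $K^*$ is a marked kernel with selection rule $h$. The claim about runs is the identity

$$\pi(x_0)\prod_{i=1}^jK(x_{i-1};H_i,x_i)=\pi(x_j)\prod_{i=1}^jK^*(x_i;H_i,x_{i-1}).\qquad\square$$

### A.2 Exposures

**Proof of Lemma 4.** Part 1 follows directly from the formula for $w$.

For part 2, $w\ge1$ gives $v\le1$. Differentiating $v(b)=e^b\int_b^\infty e^{-s}w(s)^{-1}ds$ gives $v'=v-1/w$. By part 1,

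$$v(b)w(b)\ge\int_0^\infty e^{-(2+\lambda)u}\,du\ge\frac13.$$

For part 3, we have $w'(b)=\lambda e^{(1+\lambda)b}\ge\lambda e^b$, so $w(b)\ge1+\lambda(e^b-1)$. Substituting $y=e^{-u}$ in the definition of $v(0)$ gives

$$
\begin{aligned}
1-v(0)&\ge\int_0^1\frac{\lambda(1-y)}{y+\lambda(1-y)}\,dy\ \ge\ \lambda\int_0^1\frac{1-y}{y+\lambda}\,dy\\
&=\lambda\Big((1+\lambda)\log\frac{1+\lambda}{\lambda}-1\Big)\ \ge\ \lambda\Big(\log\frac1\lambda-1\Big).
\end{aligned}
$$

Finally, $v(0)\le e^{-(1-v(0))}$. $\square$

The next two proofs use two standard facts.

First, let $Y(s)$ be a bounded adapted process on $[0,t]$ that jumps only at steps of the chain and has a bounded derivative between steps. Its *drift* at time $s$ is that derivative plus the expected change in $Y$ if a step occurs at $s$. Since steps occur at rate $1$, Dynkin's formula [7] gives

$$\mathbb EY(t)-\mathbb EY(0)=\mathbb E\int_0^t\mathrm{drift}(s)\,ds.$$

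Second, for positive numbers $a_\alpha$ indexed by a set $S$ with $|S|\le k$,

$$\prod_{\alpha\in S}a_\alpha^{1/k}-1\ \le\ \frac1k\sum_{\alpha\in S}(a_\alpha-1). \tag{6}$$

This is the arithmetic–geometric mean inequality, after padding the list with ones.

**Proof of Lemma 5.** Condition on $X(0)$. For each initial entry $\alpha$, put

$$V_\alpha(s)=\begin{cases}v(F_\alpha(s))&\text{if }s<\tau_\alpha,\\ 1/w(F_\alpha(s))&\text{if }s\ge\tau_\alpha,\end{cases}
\qquad Y(s)=\prod_\alpha V_\alpha(s)^{1/k}.$$

Then $0<Y\le1$. Its derivative between steps is bounded, by (3) and $|v'/v|\le2$.

Write $x=X(s)$, $W=W(s)$, $v_\alpha=v(F_\alpha(s))$, and similarly $v'_\alpha$ and $w_\alpha$. A step with mark $H$ multiplies $Y$ by $\prod_{\alpha\in W\setminus H}(v_\alpha w_\alpha)^{-1/k}$. Since $W\subseteq\Phi(x)$, this product has at most $k$ factors. By (6) and (3), the drift divided by $Y$ is

$$
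\begin{aligned}
&\frac1k\sum_{\alpha\in W}r_\alpha(x)\frac{v'_\alpha}{v_\alpha}
+\sum_Hh(x,H)\Big(\prod_{\alpha\in W\setminus H}(v_\alpha w_\alpha)^{-1/k}-1\Big)\\
&\qquad\le\frac1k\sum_{\alpha\in W}r_\alpha(x)\Big(\frac{v'_\alpha}{v_\alpha}+\frac1{v_\alpha w_\alpha}-1\Big)=0,
\end{aligned}
$$

where the last equality is $v'=v-1/w$. Therefore

$$\mathbb E[Y(t)\mid X(0)]\le Y(0)=v(0)^{|\Phi(X(0))|/k}.$$

At time $t$, the product $V_\alpha(t)\,w(F_\alpha(t))$ equals $1$ for a released entry and is at least $1/3$ for a surviving entry. Hence $Y(t)\ge3^{-|W(t)|/k}Z^{-1}$. $\square$

**Proof of Lemma 6.** Read the run backward from time $t$ to time $0$. Poisson arrivals on $[0,t]$ are invariant under reflection. By Lemma 3, the result is a continuous-time run $X^*(s)$ of $K^*$. It has the same selection rule $h$, and hence the same rates $r_\alpha$, width, and load.

In this backward run, give each entry $\alpha$ of the current trace a counter $B_\alpha(s)$, as follows.

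- All counters start at $0$.
- Between steps, $B_\alpha$ grows at rate $r_\alpha(X^*(s))$.
- At a step with mark $H$, the entries in $H$ keep their counters. Every other entry of the new trace has counter $0$.

The backward run ends at $X(0)$. We claim that

$$B_\alpha(t)=F_\alpha(t)\qquad\text{for every }\alpha\in\Phi(X(0)). \tag{7}$$

If $\tau_\alpha>t$, every mark contains $\alpha$, and both sides equal $\int_0^tr_\alpha(X(u))\,du$. Otherwise, the mark of the step at $\tau_\alpha$ omits $\alpha$, while all marks earlier in forward time contain it. On crossing the step at $\tau_\alpha$, the backward run therefore enters a trace containing $\alpha$, with counter $0$. That counter is never reset again, and it ends at $\int_0^{\tau_\alpha}r_\alpha(X(u))\,du$. This proves (7).

Now define

$$Z^*(s)=\prod_{\alpha\in\Phi(X^*(s))}w(B_\alpha(s))^{1/k}.$$

Then $Z^*(0)=1$, and $Z^*(t)=Z$ by (7). By (3), the counters sum to at most $\rho s$. Lemma 4 then gives $1\le Z^*(s)\le e^{2\rho s/k}$. Since $0\le w'/w\le2$, the derivative of $Z^*$ between steps is also bounded on $[0,t]$.

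Write $x=X^*(s)$, $w_\alpha=w(B_\alpha(s))$, and $w'_\alpha=w'(B_\alpha(s))$. Because $w(0)=1$, a step with mark $H$ multiplies $Z^*$ by $\prod_{\alpha\in\Phi(x)\setminus H}w_\alpha^{-1/k}$, whichever trace it enters. By (6) and (3), the drift divided by $Z^*$ is at most

$$\frac1k\sum_{\alpha\in\Phi(x)}r_\alpha(x)\Big(\frac{w'_\alpha}{w_\alpha}+\frac1{w_\alpha}-1\Big)
=\frac\lambda k\sum_{\alpha\in\Phi(x)}r_\alpha(x)\le\frac{\lambda\rho}k,$$

using $w'=(1+\lambda)w-1$. Thus $e^{-\lambda\rho s/k}Z^*(s)$ has nonpositive drift, and $\mathbb EZ\le e^{\lambda\rho t/k}$. $\square$

### A.3 Small Alphabets

**Proof of Theorem 4, part 2.** It remains to treat $q<n$. We construct a metaprogram with $t_{\rm mix}=O(n\log q)$.

**Parameters:** Let $N=4q\ge8$. Let $f(\theta)$ be the probability that a Poisson variable of mean $\theta$ is divisible by $N$. This function is continuous, and $f(0)=1$.

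Put $\theta_0=\log(2N)$. For $N\ge8$ we have $e\theta_0/N<1$, so Stirling's bound gives

$$u:=\frac{\theta_0^N}{N!}\le\frac1{\sqrt{2\pi N}}<\frac17.$$

Since $(jN)!\ge(N!)^j$,

$$f(\theta_0)\le\frac1{2N}\sum_{j\ge0}u^j<\frac1N.$$

There is therefore a $\theta\in(0,\theta_0)$ with $f(\theta)=1/N$. Since $f(\theta)\ge e^{-\theta}$, it satisfies $\theta\ge\log N$. Set $L=\lceil20n\theta\rceil$, so that $L\ge2$ and $L=O(n\log q)$.

**Program:** The program samples $z=(z_1,\dots,z_n)$ uniformly from $[q]^n$ and makes one independent unmonitored choice $a=(c,g)$. The clock $c$ is uniform on $\{0,\dots,L-1\}$. The register is

$$g=(M,\sigma_1,b_1,\dots,\sigma_n,b_n).$$

Here $M$ is Poisson with mean $n\theta$, each $\sigma_i$ is a uniformly random $N$-cycle on $[q]\times[4]$, and each $b_i$ is uniform on $[4]$. All components are independent, and there are no observations. Let $\nu$ be the law of $(g,z)$.

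**Metaprogram:** Pick $i\in[n]$ uniformly and select the subproblem $\{a,z_i\}$. These strategies select fixed sets of choices, so they are reversible, and the width is $1$.

With probability $1/L$, the base algorithm performs a *reset*, which resamples $a$ and $z_i$. Otherwise it performs a *tick*, which consists of two operations.

1. If $c<M$, replace $(z_i,b_i)$ by $\sigma_i(z_i,b_i)$.
2. Increment $c$ modulo $L$. If the new value is $0$, resample $g$.

For fixed $c$, $M$, and $\sigma_i$, operation 1 permutes the values of $(z_i,b_i)$. Thus a tick preserves $\nu$ for each value of $c$, and so does a reset. Both also preserve the uniform law of the clock and leave the other $z_j$ unchanged. The base algorithm therefore preserves the conditional posterior of its subproblem. Resets make it irreducible and aperiodic.

**Rounds:** Start from any trace. The *schedule* records which steps are resets and the value of the clock after every step. It is independent of the selected indices and of all freshly sampled values of $g$ and $z_i$.

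A *round* is a sequence of $L+1$ consecutive ticks, the first of which sets the clock to $0$. Condition on a schedule that contains a round, and consider its first round.

The first tick supplies a fresh register, independent of $z$. During the next $L$ ticks, operation 1 applies a permutation $\min(M,L)$ times, at independent uniform indices. Suppose for the moment that it did so $M$ times. The numbers $j_i$ of applications at the different indices would then be independent Poisson variables of mean $\theta$, independent of the $\sigma_i$ and $b_i$.

Fix a point $p\in[q]\times[4]$. If $N$ divides $j_i$, then $\sigma_i^{j_i}(p)=p$. Otherwise $\sigma_i^{j_i}(p)\ne p$, and it is uniform on the other $N-1$ points, because the law of $\sigma_i$ is invariant under conjugation. Since $f(\theta)=1/N$, the point $\sigma_i^{j_i}(p)$ is uniform on $[q]\times[4]$. These points are independent across $i$. Thus $z$ would be exactly uniform, and after the last tick resamples $g$, the pair $(g,z)$ would have law $\nu$.

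The actual process differs from this one only if $M>L$, which has probability at most $1/20$ by Markov's inequality. Given the schedule, all later steps preserve $\nu$. Hence, at every time after the round, the conditional law of $(g,z)$ is within $1/20$ of $\nu$.

**Mixing:** Given the times of the resets, the clock is uniform at any time after the first reset. Averaging over schedules and applying the triangle inequality gives, for every initial trace $x$,

$$\|K^t(x,\cdot)-\pi\|\le\frac1{20}+\mathbb P(\text{no round within }t\text{ steps})+\mathbb P(\text{no reset within }t\text{ steps}).$$

Any $2L$ consecutive ticks contain a round. A given block of $2L$ steps consists entirely of ticks with probability $(1-1/L)^{2L}\ge1/16$, independently of disjoint blocks. At $t=60L$, the distance is therefore at most

$$\frac1{20}+\Big(\frac{15}{16}\Big)^{30}+e^{-60}<\frac14.$$

Thus $t_{\rm mix}\le60L=O(n\log q)$. $\square$

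### A.4 Sequencing

**Proof of Theorem 5.** The lower bound is part 1 of Theorem 4 with $m=n$.

Each of $A$ and $B$ preserves $\pi$, so $A;B$ does too. The trajectory of the cursor is independent of the resampled values of the $z_i$. Given a trajectory on which $A$ has been applied at all $n$ positions, $z$ is uniform.

A block of $n$ iterations reaches all positions if the cursor is never resampled in that block. This has probability $(1-1/n)^n\ge1/4$. Once the cursor has been resampled, it is uniform. After $6n$ iterations, the distance from $\pi$ is therefore at most

$$(3/4)^6+e^{-6}<1/4.$$

Finally, consider the strategy that reads the cursor value $i$ and selects $\{c,z_i\}$. Let its base algorithm resample $z_i$ and update $c$ as $B$ does. For fixed $i$, this algorithm is irreducible and aperiodic and preserves the uniform law of $(c,z_i)$. The resulting step is exactly $A;B$.

The strategy is not reversible. A step can change both $z_i$ and $c$, after which the selected subproblem no longer contains $z_i$ and the change cannot be undone in one step. $\square$
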